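\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,array,enumitem}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[hidelinks]{hyperref}
\setlist{nosep}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\rowone}{\mathrm{row},1}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\rad}{\operatorname{rad}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\softmax}{\operatorname{softmax}}
\newcommand{\artanh}{\operatorname{artanh}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcolumntype{L}[1]{>{\raggedright\arraybackslash}p{#1\linewidth}}

\title{A Net of Midpoints Proves the Intrinsic Rank Bound\\ for Softmax Attention}
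\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Why does a rank-$r$ interaction of size $\kappa$ cost softmax attention only
about $\kappa^{r/2}$ in approximation rank? Sui, Zhang, and Tang proved a robust
form of this law by building a convex body from the log-partition function and
approximating it by a polytope. We give a short elementary proof of their full
theorem. Assign to each row the midpoint of its query and its attention-weighted
mean key. The $\ell_1$ distance between two rows is at most the Euclidean
distance between their midpoints, so a volume count gives
\[
r_\eps(A)\le\left(1+\frac{2\sqrt{\kappa(T)}}{\eps-\tau(T)}\right)^{r}
\le5^{r/2}\left(1+\frac{\kappa(T)}{(\eps-\tau(T))^2}\right)^{r/2}
\]
for every retained interaction $T$ of rank at most $r$ with residual allowance
$\tau(T)<\eps$. One application of Jensen's inequality supplies both the
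distance bound and the sharp residual allowance. The dimension constant,
previously unspecified, becomes explicit. A few further lines replace the
squared margin by the margin itself, at the cost of a factor $r+1$.
\end{abstract}

\section{Introduction}
Sui, Zhang, and Tang~\citep[Theorem~1]{sui2026} bound the rank needed to
approximate every row of an attention matrix $A$ in $\ell_1$. Suppose that the
doubly centred logits are approximated by a matrix $T$ of rank at most $r$ and
size $\kappa(T)$, and that discarding the residual costs $\tau(T)<\eps$. Their
theorem states that
\begin{equation}
r_\eps(A)\le\min\left\{m,N,\,
C_r\left(1+\frac{\kappa(T)}{(\eps-\tau(T))^2}\right)^{r/2}\right\},
\label{eq:source}
\end{equation}
where $A$ is $m\times N$ and $C_r$ depends only on $r$. They also show that the
exponent $r/2$ of $\kappa(T)$ cannot be lowered.

That exponent is the difficulty. Scale the queries and keys to lie in balls of
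radius $\sqrt\kappa$ in $\R^r$. Moving a query by $1/\sqrt\kappa$ can change its
attention row by a constant, so a uniform net of the queries gives only
$\kappa^r$. However, a row can change quickly only when its mean key moves
quickly too. We therefore take a net of the \emph{midpoints} of the queries and
their mean keys. The midpoints still lie in a ball of radius $\sqrt\kappa$, and
the row is a $1$-Lipschitz function of the midpoint. Constant spacing now
suffices, which gives $\kappa^{r/2}$.

The paper makes three contributions.
\begin{enumerate}[leftmargin=1.6em]
\item \textbf{An elementary proof.} Sections~\ref{sec:jensen}--\ref{sec:main}
prove \eqref{eq:source} from Jensen's inequality, the inequality
$4\langle a,b\rangle\le\|a+b\|_2^2$, and a comparison of volumes of balls.
Table~\ref{tab:compare} lists what these replace.
\item \textbf{An explicit constant.} One may take $C_r=5^{r/2}$, both in
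\eqref{eq:source} and in the row cover behind it.
\item \textbf{A better dependence on the margin.} The same net gives
\eqref{eq:source} with $\eps-\tau(T)$ in place of its square and with
$C_r=(r+1)5^{r/2}$ (Section~\ref{sec:margin}).
\end{enumerate}

\begin{table}[t]
\centering\small
\caption{Ingredients of the two proofs of \eqref{eq:source}.}
\label{tab:compare}
\begin{tabular}{L{0.13}L{0.51}L{0.26}}
\toprule
Step & Proof in \citep[Appendices B--D]{sui2026} & Proof here\\
\midrule
Row cover & lift to a sphere; spherical Hessian computation producing a convex
body; support-gap identity; polytope approximation from a projected net;
Pinsker's inequality & Lemma~\ref{lem:jensen}, line \eqref{eq:key}, and a net of
a ball\\
\addlinespace
Residual & separate extremal problem for likelihood ratios &
Lemma~\ref{lem:jensen} again\\
\addlinespace
Factors & projection to rank dimension; attainment of $\kappa$ by compactness;
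recentring & projection to rank dimension\\
\bottomrule
\end{tabular}
\end{table}

\section{The target, the residual, and the size}
\label{sec:setup}
All definitions in this section are those of \citep{sui2026}. Let
$H\in\R^{m\times N}$ be a matrix of finite logits, whose columns index the
common support of the rows. Put $A=\softmax_{\rm row}(H)$, where
$\softmax(g)_j=\exp(g_j)/\sum_\ell\exp(g_\ell)$. The target is
\[
r_\eps(A)=\min\{\rank(B):\|A-B\|_{\rowone}\le\eps\},
\qquad \|M\|_{\rowone}=\max_i\sum_j|M_{ij}|,
\]
with $B$ ranging over all real $m\times N$ matrices.

Write $P_n=I_n-\one\one^\top/n$. The visible interaction is $C=P_mHP_N$, and a
matrix $T$ is \emph{centred} if $T=P_mTP_N$. With
$\osc(h)=\max_jh_j-\min_jh_j$, the residual allowance of $T$ is
\[
\tau(T)=2\tanh\!\left(\frac{q(C-T)}4\right),
\qquad q(E)=\min_{b\in\R^N}\max_i\osc(E_{i\cdot}-b^\top).
\]
The minimum exists because the objective is continuous in $b$, is unchanged when
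a constant is added to $b$, and is at least $\osc(b)-\osc(E_{1\cdot})$. The size
of $T$ is
\[
\kappa(T)=\inf_{T=XY^\top}\rad(X)\rad(Y),
\qquad \rad(X)=\inf_a\max_i\|X_{i\cdot}-a\|_2,
\]
where the factors may have any number of columns.

\section{One inequality controls both errors}
\label{sec:jensen}
The approximation makes two errors, one by discarding the residual and one by
merging rows. Both are controlled by the Jeffreys divergence of positive
probability vectors,
\[
J(u,v)=\sum_j(u_j-v_j)\log\frac{u_j}{v_j}.
\]
The inequalities in the next lemma are known
\citep{gilardoni2006,sason2015,cohen2024}; we prove them together.

\begin{lemma}[Softmax comparison]
\label{lem:jensen}
For $g,h\in\R^N$, the vectors $u=\softmax(g+h)$ and $v=\softmax(g)$ satisfy
\begin{align}
\|u-v\|_1^2&\le J(u,v)=\langle u-v,h\rangle,\label{eq:square}\\
\|u-v\|_1&\le2\tanh(\osc(h)/4).\label{eq:tanh}
\end{align}
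\end{lemma}

\begin{proof}
Put $\Delta=\|u-v\|_1$, $w_j=(u_j+v_j)/2$, and
$t_j=|u_j-v_j|/(u_j+v_j)\in[0,1)$. Then $\sum_jw_j=1$, $\sum_jw_jt_j=\Delta/2$,
and $|\log(u_j/v_j)|=2\artanh t_j$. The function
$t\artanh t=t^2+t^4/3+\cdots$ is convex on $[0,1)$, so Jensen's inequality gives
\begin{equation}
J(u,v)=4\sum_jw_j\,t_j\artanh t_j\ \ge\ 2\Delta\artanh(\Delta/2)\ \ge\ \Delta^2.
\label{eq:jensen}
\end{equation}
The entries of $u-v$ sum to zero, so adding a constant to $h$ does not change
$\langle u-v,h\rangle$. One choice of constant turns $h_j$ into
$\log(u_j/v_j)$, which proves \eqref{eq:square}. Another makes
$\|h\|_\infty=\osc(h)/2$, which gives $J(u,v)\le\Delta\osc(h)/2$. By
\eqref{eq:jensen}, either $\Delta=0$ or $\artanh(\Delta/2)\le\osc(h)/4$. This
proves \eqref{eq:tanh}.
\end{proof}

\section{A net of midpoints covers the rows}
\label{sec:cover}

\begin{lemma}[Weighted Gibbs-row cover]
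\label{lem:cover}
Let the queries $x_1,\ldots,x_m\in\R^r$ lie in a ball of radius $\rho$, and let
the keys, the rows of $Y\in\R^{N\times r}$, lie in a possibly different ball of
radius $\rho$. Fix any $c\in\R^N$ and put $p_i=\softmax(Yx_i+c)$. For every
$\delta>0$ there is a set $S\subseteq\{1,\ldots,m\}$ with
$|S|\le(1+2\rho/\delta)^r$ such that every $i$ has a representative $k\in S$
satisfying
\[
\|p_i-p_k\|_1^2\le J(p_i,p_k)\le\delta^2.
\]
\end{lemma}

\begin{proof}
Define the mean key $\mu_i=Y^\top p_i$ and the midpoint $z_i=(x_i+\mu_i)/2$.
Apply \eqref{eq:square} with $h=Y(x_i-x_k)$, and then use
$4\langle a,b\rangle\le\|a+b\|_2^2$:
\begin{equation}
\boxed{\|p_i-p_k\|_1^2\le J(p_i,p_k)
=\langle\mu_i-\mu_k,\,x_i-x_k\rangle\le\|z_i-z_k\|_2^2.}
\label{eq:key}
\end{equation}
Let $S$ be a maximal set of indices whose midpoints are pairwise more than
$\delta$ apart. By maximality, every $z_i$ is within $\delta$ of some $z_k$ with
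$k\in S$, and \eqref{eq:key} makes $k$ a representative of $i$.

Each $\mu_i$ is a convex combination of keys, so it lies in the key ball. Hence
all $z_i$ lie in the ball of radius $\rho$ centred halfway between the two given
centres. The balls of radius $\delta/2$ around the points $z_k$, $k\in S$, are
disjoint and lie in one ball of radius $\rho+\delta/2$. Comparing volumes gives
$|S|(\delta/2)^r\le(\rho+\delta/2)^r$.
\end{proof}

\section{The intrinsic profile with an explicit constant}
\label{sec:main}

\begin{theorem}[Theorem~1 of \citep{sui2026}, with $C_r=5^{r/2}$]
\label{thm:main}
Let $H\in\R^{m\times N}$, $A=\softmax_{\rm row}(H)$, and $0<\eps<1$. Every
nonzero centred $T$ with $\rank(T)\le r$ and margin $e=\eps-\tau(T)>0$ satisfies
\begin{equation}
\boxed{r_\eps(A)\le\left(1+\frac{2\sqrt{\kappa(T)}}{e}\right)^{r}
\le5^{r/2}\left(1+\frac{\kappa(T)}{e^2}\right)^{r/2}.}
\label{eq:main}
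\end{equation}
Also $r_\eps(A)\le\min\{m,N\}$, so \eqref{eq:source} holds. For $T=0$, the
condition $\tau(T)\le\eps$ implies $r_\eps(A)=1$.
\end{theorem}

\begin{proof}
\emph{Discard the residual.} Expanding $P_mHP_N$ shows that
$H=C+a\one^\top+\one b_0^\top$ for some vectors $a,b_0$. Let $b$ be a minimizer
in $q(C-T)$, and set $c=b_0+b$ and
$\widetilde A=\softmax_{\rm row}(T+\one c^\top)$. In row $i$, the logits of $A$
and $\widetilde A$ differ by $(C-T)_{i\cdot}-b^\top$ plus a constant. Thus
\eqref{eq:tanh} gives $\|A-\widetilde A\|_{\rowone}\le\tau(T)$. If $T=0$, then
$\widetilde A$ has equal rows and rank one, while rank zero is excluded by
$\|A\|_{\rowone}=1>\eps$. Assume now that $T\ne0$.

\emph{Choose factors.} Fix $\rho>\sqrt{\kappa(T)}$. Among factorizations
$T=XY^\top$ with $\rad(X)\rad(Y)<\rho^2$, take one with the least number $s$ of
columns. The rows of $X$ span $\R^s$. Otherwise we could project the rows of $Y$
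orthogonally onto their span and work in that subspace, lowering $s$ without
changing $T$ or increasing a radius. Likewise the rows of $Y$ span $\R^s$, so
$s=\rank(T)\le r$. Append zero columns to make $s=r$, and replace $(X,Y)$ by
$(\lambda X,Y/\lambda)$ with $\lambda>0$ chosen so that both radii are less than
$\rho$.

\emph{Merge rows.} Lemma~\ref{lem:cover} now applies to the rows of
$\widetilde A$. Take $\delta=e$, and form $B$ by replacing each row by its
representative. Then $\|A-B\|_{\rowone}\le\tau(T)+e=\eps$ and
$\rank(B)\le|S|\le(1+2\rho/e)^r$. Letting $\rho\downarrow\sqrt{\kappa(T)}$ proves
the first inequality in \eqref{eq:main}. The second follows from
$5(1+t^2)-(1+2t)^2=(t-2)^2\ge0$. Finally,
$r_\eps(A)\le\rank(A)\le\min\{m,N\}$.
\end{proof}

As in \citep{sui2026}, the theorem inherits the constant of the cover without
loss. If the count in Lemma~\ref{lem:cover} is replaced by any valid bound
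$C_r(1+\rho^2/\delta^2)^{r/2}$ on the size of an $\ell_1$ cover, the argument
gives \eqref{eq:source} with that same $C_r$.

\section{The squared margin is not sharp}
\label{sec:margin}
The proof of \eqref{eq:source} is complete, and this section records a
by-product. The matrix $B$ need not be stochastic, so we may expand each row to
first order around its representative.

\begin{proposition}[Linear margin]
\label{prop:margin}
Under the hypotheses of \eqref{eq:main},
\begin{equation}
r_\eps(A)\le(r+1)\left(1+2\sqrt{\frac{\kappa(T)}{e}}\right)^{r}
\le(r+1)\,5^{r/2}\left(1+\frac{\kappa(T)}{e}\right)^{r/2}.
\label{eq:margin}
\end{equation}
\end{proposition}

\begin{proof}
In the last step of the proof of Theorem~\ref{thm:main}, take $\delta=\sqrt e$.
For a row $p_i$ of $\widetilde A$ with representative $p_k$, define
\[
B_{ij}=p_{kj}\left(1+\log\frac{p_{ij}}{p_{kj}}\right).
\]
Since $1+\log t\le t$, we have $B_{ij}\le p_{ij}$. Therefore
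\[
\sum_j|p_{ij}-B_{ij}|=\sum_jp_{kj}\log\frac{p_{kj}}{p_{ij}}
=\KL(p_k\|p_i)\le\KL(p_k\|p_i)+\KL(p_i\|p_k)=J(p_i,p_k)\le e,
\]
and so $\|A-B\|_{\rowone}\le\eps$. The vector $(\log(p_{ij}/p_{kj}))_j$ equals
$Y(x_i-x_k)$ plus a constant. Hence row $i$ of $B$ lies in the span of the $r+1$
columns of $\operatorname{diag}(p_k)\,[\one\ \ Y]$, a space that depends only on
$k$. Thus $\rank(B)\le(r+1)|S|\le(r+1)(1+2\rho/\sqrt e)^r$, and we conclude as
before.
\end{proof}

Joint sharpness of \eqref{eq:source} in size, margin, and tolerance is listed as
open in \citep{sui2026}. Proposition~\ref{prop:margin} shows that it fails. For
$\kappa(T)\ge e$, the first bound in \eqref{eq:margin} is at most
$(r+1)(9e)^{r/2}$ times $(1+\kappa(T)/e^2)^{r/2}$, and this factor tends to zero
with $e$.

\section{Discussion and limitations}
The bound \eqref{eq:main} contains no unknown constant, so it can be evaluated
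for a given factorization and column shift. It is exponential in $r$, however,
and improves on $\min\{m,N\}$ only when the retained dimension is small. We do
not claim that $5^{r/2}$ is the best constant, or that \eqref{eq:margin} has the
best dependence on $e$.

The hypotheses are those of the original theorem. In particular, the bias $c$
must be common to all rows, because it has to cancel in \eqref{eq:key}.
Row-dependent masks are therefore not covered.

The original proof passes through a cover for queries on a sphere, which is of
independent interest. Our proof does not use it, but
Appendix~\ref{app:sphere} recovers it from a variant of the midpoint map.

\section{Related work}
The theorem and the quantities $q,\tau,\kappa$ are due to Sui, Zhang, and
Tang~\citep{sui2026}, whose proof is the only earlier one we know. We keep their
plan of discarding the residual and then covering the rows, and their projection
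argument for reducing the factor dimension. The main change is the proof of the
cover.

The map $x\mapsto x+\mu(x)$ is Minty's parametrization of the graph of a
monotone operator~\citep{minty1962}; here $\mu$ is the gradient of the
log-partition function. The closest precedent for Lemma~\ref{lem:cover} is the
work of Bal\'azs, Gy\"orgy, and Szepesv\'ari~\citep{balazs2015}, who approximate
a Lipschitz convex function $f$ by a maximum of affine functions using a net of
the points $x+t\nabla f(x)$. That device is the counterpart for functions of the
polytope constructions of Dudley~\citep{dudley1974} and of Bronshteyn and
Ivanov~\citep{bronshteyn1975}, the latter of which underlies the proof in
\citep{sui2026}. Minty's coordinates are also used in entropic optimal
transport~\citep{malamut2023}. What we add is their direct application to
attention rows. The Jeffreys divergence is exactly the pairing that these
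coordinates control, so no convex function or body has to be approximated.

Inequality \eqref{eq:jensen} is a case of Gilardoni's bound for symmetric
divergences~\citep{gilardoni2006}, stated for $J$ in
\citep[Proposition~4]{sason2015}. A Jensen argument of the same kind appears in
\citep{nishiyama2022}. The identity in \eqref{eq:square} is standard for
exponential families, and the inequality there is the symmetrized Pinsker
inequality. Inequality \eqref{eq:tanh} is the sharp comparison between total
variation and the Hilbert metric given by Cohen and Fausti~\citep{cohen2024}.
Polynomial expansion of the exponential, used at degree one in
Section~\ref{sec:margin}, is a standard tool in fast attention
algorithms~\citep{alman2023,huang2026}.

\section{Conclusion}
An attention row is a $1$-Lipschitz function of the midpoint of its query and
its mean key. These midpoints lie in an $r$-dimensional ball of radius about
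$\sqrt\kappa$, so the $\kappa^{r/2}$ law is the volume bound for a net of that
ball.

\appendix
\section{The spherical cover by the same method}
\label{app:sphere}
The following is the weighted spherical cover of \citep[Appendix~B]{sui2026}
with an explicit constant. Nothing above depends on it.

\begin{proposition}[Spherical cover]
Let the rows of $Y\in\R^{N\times d}$ have Euclidean norm at most one, let
$c\in\R^N$, and let $\gamma,\delta>0$. The family $p_x=\softmax(\gamma Yx+c)$,
$x\in\mathbb S^{d-1}$, has an $\ell_1$ cover of radius $\delta$ by at most
$2d(1+2\sqrt\gamma/\delta)^{d-1}$ of its own members.
\end{proposition}

\begin{proof}
Put $\mu_x=Y^\top p_x$. Since $\|x+\mu_x\|_2\le2$, there is $t_x\ge1$ for which
$z_x=(t_xx+\mu_x)/2$ is a unit vector. For unit vectors $x,x'$,
\[
\langle x-x',\,t_xx-t_{x'}x'\rangle
=\tfrac12(t_x+t_{x'})\|x-x'\|_2^2\ge\|x-x'\|_2^2.
\]
Together with \eqref{eq:square}, this gives
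\[
\gamma^{-1}\|p_x-p_{x'}\|_1^2\le\langle x-x',\mu_x-\mu_{x'}\rangle
\le2\langle x-x',z_x-z_{x'}\rangle-\|x-x'\|_2^2\le\|z_x-z_{x'}\|_2^2.
\]
Set $\eta=\delta/(2\sqrt\gamma)$. Unit vectors that are pairwise more than
$2\eta$ apart are the centres of disjoint balls of radius $\eta$. These lie in a
shell of outer radius $1+\eta$ and width at most $2\eta$, so their number is at
most $2\eta d(1+\eta)^{d-1}/\eta^d=2d(1+1/\eta)^{d-1}$. A maximal family of this
kind among the $z_x$ gives the cover.
\end{proof}

\end{document}
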